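\documentclass[11pt]{article}
\usepackage[a4paper, margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vt}{\mathbf{t}}

\begin{document}

\title{\textbf{An elementary proof of identifiability in the probabilistic partial least squares regression with a norm constraint}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    This paper gives an elementary proof of Arai's identifiability theorem for probabilistic partial least squares (PLS) regression with unique variance.
    The original proof recovers the three blocks of the loading matrix separately, using the existence and the uniqueness of spectral decompositions.
    We show that one vector identity determines each whole column of the loading matrix up to sign.
    The only outside fact used is that a homogeneous linear system with more unknowns than equations has a nonzero solution.
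    We also find that the original sign convention fails when a column sum is zero.
    We prove the original conclusion at every parameter value where it is true, and give a tie-breaking rule for the others.
\end{abstract}

\section{Introduction}
Partial least squares (PLS) regression predicts objective variables from explanatory variables through a few latent variables.
Its probabilistic version with unique variance~\cite{Zheng2016} is a factor analysis model whose loading matrix has a block of zeros.
The loadings can be interpreted only if the distribution of the data determines them, and this requires constraints on the parameters.

Several sets of constraints have been studied.
El Bouhaddani et al.~\cite{Bouhaddani2018} proved identifiability up to sign for a model with isotropic noise and orthonormal loadings.
Etievant and Viallon~\cite{Etievant2020} treated a variant with general noise, using the uniqueness of the singular value decomposition.
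For the model with unique variance, Arai~\cite[Theorem~1]{Arai2025} obtained identifiability by requiring all rows of the scaled loading matrix to have equal norm.
His proof, the only one of that theorem known to us, has four stages and rests on two lemmas about spectral decompositions.

In this paper, we prove the theorem directly in two short steps.
A null vector determines the unique variances, and an induction on the columns determines the loadings.
The same induction step handles the shared and the unshared latent variables.
No auxiliary lemma, matrix decomposition or inverse Gram matrix is needed.

Sec.~\ref{sec:statement} states the theorem and compares the two proofs.
Sec.~\ref{sec:examples} gives examples that explain the form of the hypotheses, and Sec.~\ref{sec:conclusion} concludes.
The complete proof is in Appendix~\ref{sec:proof}.

\section{Statement of the result} \label{sec:statement}
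We follow the notation of Ref.~\cite{Arai2025}.
The explanatory variables $\mathbf{x}$ and the objective variables $\mathbf{y}$ have dimensions $p_x$ and $p_y$.
There are $p_u$ shared latent variables, which act on both, and $p_v$ unshared latent variables, which act on $\mathbf{x}$ alone.
We put $p = p_x + p_y$ and $q = p_u + p_v$.
The observed vector $[\mathbf{x}; \mathbf{y}]$ is normally distributed with covariance matrix
\begin{align}
    \Sigma = \Psi + W W^T, \hspace{1cm}
    W = \begin{bmatrix} W_{xu} & W_{xv} \\ W_{yu} & O \end{bmatrix}, \label{eq:model}
\end{align}
where $\Psi$ is the diagonal matrix of unique variances and $W$ is the $p \times q$ loading matrix.
Let $D = \mathrm{diag}(\Sigma)$ be the diagonal matrix of the observed variances, which are assumed positive.
The scaled loading matrix $\hat{W} = D^{-1/2} W$ has the same block form, with blocks $\hat{W}_{xu}$, $\hat{W}_{xv}$ and $\hat{W}_{yu}$.

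\subsection{Norm constraint}
To keep individual unique variances from collapsing to zero, Refs.~\cite{Arai2025, Arai2022} impose
\begin{align}
    \mathrm{diag}(\hat{W} \hat{W}^T) = h^2 I, \hspace{1cm} 0 \le h \le 1. \label{eq:norm}
\end{align}
The diagonal of Eq.~(\ref{eq:model}) then reads $D = \Psi + h^2 D$.
Hence
\begin{align}
    \Psi = (1 - h^2) D, \hspace{1cm}
    D^{-1/2} \Sigma D^{-1/2} = (1 - h^2) I + \hat{W} \hat{W}^T. \label{eq:correlation}
\end{align}

\subsection{Identifiability}
Let $s_1, \dots, s_{p_u}$ be the column sums of $\hat{W}_{yu}$, and let $s_{p_u+1}, \dots, s_q$ be the column sums of $\hat{W}_{xv}$.
We consider the following conditions.
\begin{itemize}
    \item[(C1)] The dimensions satisfy $q < p$.
    \item[(C2)] The norm constraint, Eq.~(\ref{eq:norm}), holds.
    \item[(C3)] In each of $\hat{W}_{yu}$ and $\hat{W}_{xv}$, the columns are mutually orthogonal and their lengths are strictly decreasing. No column of $\hat{W}_{yu}$ is zero.
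    \item[(C4)] The sums $s_1, \dots, s_q$ are nonnegative.
\end{itemize}

\begin{theorem} \label{theorem:main}
    Fix $p_x$, $p_y$, $p_u$ and $p_v$.
    Let $(\Psi_1, W_1)$ and $(\Psi_2, W_2)$ be parameters of Eq.~(\ref{eq:model}) that satisfy (C1)--(C3), and suppose that $\Sigma_1 = \Sigma_2$.
    \begin{itemize}
        \item[(i)] We have $h_1 = h_2$ and $\Psi_1 = \Psi_2$, and corresponding columns of $W_1$ and $W_2$ are equal up to sign.
        \item[(ii)] If both parameters also satisfy (C4), the $j$-th columns are equal whenever the sum $s_j$ of the first parameter is nonzero.
        In particular, $W_1 = W_2$ if none of these sums is zero.
    \end{itemize}
\end{theorem}

We prove the theorem in Appendix~\ref{sec:proof}.
Empty blocks are allowed, so the case $p_y = p_u = 0$ gives the corresponding result for factor analysis~\cite[Proposition~1]{Arai2025}.

Conditions (C1)--(C4) are the hypotheses of the previous study~\cite[Theorem~1]{Arai2025}, with two of them omitted.
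We do not need the bounds $p_u \le p_y$ and $p_v \le p_x$, and we allow the last column of $\hat{W}_{xv}$ to vanish.
Condition (C3) concerns the Gram matrices $\hat{W}_{yu}^T \hat{W}_{yu}$ and $\hat{W}_{xv}^T \hat{W}_{xv}$, as does the proof in Appendix~B of that study.
The statement printed there has the factors in the opposite order, which is a misprint (see Sec.~\ref{sec:orthogonality}).

The previous study concludes that $W_1 = W_2$ even if some $s_j$ is zero.
That case is false.
If a nonzero column has $s_j = 0$, reversing its sign changes $W$ but preserves $\Sigma$ and (C1)--(C4).
Combined with Theorem~\ref{theorem:main}, this gives an exact criterion:
\emph{among the parameters satisfying (C1)--(C4), a parameter is determined by $\Sigma$ if and only if $s_j > 0$ for every nonzero column of $W$.}
To obtain $W_1 = W_2$ without exception, add to (C4) the rule that a nonzero column with $s_j = 0$ has a positive first nonzero entry.
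Exactly one sign of each nonzero column is then admissible.
Thus no covariance matrix is lost, and part~(i) gives $W_1 = W_2$.

\subsection{Comparison with the previous proof}
The proof in Ref.~\cite{Arai2025} first diagonalizes the correlation matrix to identify $1 - h^2$ as its smallest eigenvalue (Lemma~1 there).
Second, it recovers $\hat{W}_{yu}$ from the $yy$ block by quoting the uniqueness of the spectral decomposition (Lemma~2 there).
Third, it recovers $\hat{W}_{xu}$ from the $xy$ block with the inverse of $\hat{W}_{yu}^T \hat{W}_{yu}$.
Fourth, it removes the shared part from the $xx$ block and applies the uniqueness lemma again.
The classical route in factor analysis~\cite{Anderson1956} would replace the last three stages by the theorem that $\hat{W}_1 \hat{W}_1^T = \hat{W}_2 \hat{W}_2^T$ implies $\hat{W}_2 = \hat{W}_1 R$ with $R$ orthogonal.
One would then still have to show that $R$ is block diagonal, and that each block is diagonal.

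Our proof replaces these three stages by the single identity of Eq.~(\ref{eq:key}).
For a shared column, we take inner products over the $\mathbf{y}$ coordinates only, but keep the vectors themselves whole.
The unshared columns then have length zero, so they drop out for the same reason as any other shorter column.
Because the identity holds in all $p$ coordinates, it determines $\hat{W}_{xu}$ together with $\hat{W}_{yu}$.

The individual devices are classical.
Cancelling columns that have already been matched is deflation, as in Hotelling's principal components~\cite{Hotelling1933} and in the uniqueness proof for the Cholesky factorization.
The computation that removes the shorter columns is the textbook proof that eigenvectors of a symmetric matrix with different eigenvalues are orthogonal.
Our treatment of $h$ is Arai's smallest-eigenvalue observation, familiar from probabilistic principal component analysis~\cite{Tipping1999}, with one null vector in place of a diagonalization.
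What we add is their combination into one induction that covers all three blocks.

\section{Numerical examples} \label{sec:examples}
The examples in this section are exact and are not used in the proof.
In each of them $\Psi = \frac{3}{4} I$ and every row of $W$ has norm $\frac{1}{2}$.
Therefore $D = I$, $\hat{W} = W$ and $h = \frac{1}{2}$.
All of them satisfy $q < p$, $p_u \le p_y$ and $p_v \le p_x$.

\subsection{Sign condition}
For $(p_x, p_y, p_u, p_v) = (2, 1, 1, 1)$, consider
\begin{align}
    W_{\pm} = \frac{1}{10}
    \left[ \begin{array}{c|c} 3 & \pm 4 \\ 3 & \mp 4 \\ \hline 5 & 0 \end{array} \right].
\end{align}
Both matrices satisfy (C1)--(C4), with $s_1 = \frac{1}{2}$ and $s_2 = 0$, and they give the same $\Sigma$.
Thus the exceptional case in Theorem~\ref{theorem:main}(ii) does occur under the norm constraint.

\subsection{Orthogonality condition} \label{sec:orthogonality}
For $(p_x, p_y, p_u, p_v) = (3, 1, 1, 2)$ and $(2, 2, 2, 1)$, respectively, consider
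\begin{align}
    W(\theta) = \frac{1}{10}
    \left[ \begin{array}{c|cc}
        3 & 4 \cos\theta & 4 \sin\theta \\
        4 & -3 \sin\theta & 3 \cos\theta \\
        5 & 0 & 0 \\ \hline
        5 & 0 & 0
    \end{array} \right],
    \hspace{1cm}
    W' = \frac{1}{10}
    \left[ \begin{array}{cc|c}
        0 & 3 & 4 \\
        0 & 3 & 4 \\ \hline
        5 & 0 & 0 \\
        5 & 0 & 0
    \end{array} \right].
\end{align}
For $W(\theta)$, the products $\hat{W}_{yu} \hat{W}_{yu}^T = \frac{1}{4}$ and $\hat{W}_{xv} \hat{W}_{xv}^T = \frac{1}{100} \mathrm{diag}(16, 9, 0)$ are diagonal with strictly decreasing entries.
All $s_j$ are positive for small $\theta$, yet $\Sigma$ does not depend on $\theta$.
Hence orthogonality must be imposed on the columns of the blocks, as in (C3), and not on their rows.

The matrix $W'$ satisfies (C1)--(C4), except that one column of $\hat{W}_{yu}$ is zero.
Exchanging its last two columns preserves these properties and $\Sigma$, and it is not a change of signs.
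Hence the requirement in Ref.~\cite{Arai2025} that the eigenvalues be nonzero cannot be dropped for $\hat{W}_{yu}$.

\section{Conclusion} \label{sec:conclusion}
We proved the identifiability of norm-constrained probabilistic PLS regression from one null vector and one vector identity.
The proof separates the roles of the hypotheses.
The dimension bound and the norm constraint determine the unique variances.
Orthogonality and ordering determine the columns of the loading matrix up to sign.
The nonnegativity convention determines the sign of a nonzero column exactly when its sum $s_j$ is nonzero.

\appendix

\section{Proof of the identifiability of PLS regression} \label{sec:proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{theorem:main}}]
    The two parameters have the same $D = \mathrm{diag}(\Sigma)$, so it suffices to compare $A = \hat{W}_1$ and $B = \hat{W}_2$.
    We write their columns as $\va_1, \dots, \va_q$ and $\vb_1, \dots, \vb_q$.

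    \medskip \noindent
    \emph{Step 1: the unique variances.}
    By Eq.~(\ref{eq:correlation}),
    \begin{align}
        A A^T - B B^T = (h_1^2 - h_2^2) I.
    \end{align}
    Since $q < p$, some $\vt \ne \bm{0}$ satisfies $B^T \vt = \bm{0}$.
    Then $(h_1^2 - h_2^2) \|\vt\|^2 = \|A^T \vt\|^2 \ge 0$, so $h_1 \ge h_2$.
    By symmetry $h_1 = h_2$, and therefore $\Psi_1 = \Psi_2$ and $A A^T = B B^T$.

    \medskip \noindent
    \emph{Step 2: the columns.}
    We show $\va_j = \pm \vb_j$ by induction on $j$.
    If this holds for all earlier columns, their contributions to $A A^T = B B^T$ cancel, leaving
    \begin{align}
        \sum_{k \ge j} \va_k \va_k^T = \sum_{k \ge j} \vb_k \vb_k^T. \label{eq:tail}
    \end{align}
    Let $P$ be the $p \times p$ diagonal projection onto the $\mathbf{y}$ coordinates if $j \le p_u$, and let $P = I$ otherwise.
    Put $\langle \va, \vb \rangle = \va^T P \vb$.
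    By (C3) and the zero block, each of the lists $\va_j, \dots, \va_q$ and $\vb_j, \dots, \vb_q$ is orthogonal for this product, and its first member is strictly the longest.

    By symmetry, we may assume $\lambda \equiv \langle \va_j, \va_j \rangle \ge \langle \vb_j, \vb_j \rangle$.
    If $\lambda = 0$, then $j > p_u$ by (C3), so $P = I$ and $\va_j = \vb_j = \bm{0}$.
    If $\lambda > 0$, we multiply Eq.~(\ref{eq:tail}) on the right by $P \va_j$ and obtain the identity in $\mathbb{R}^p$
    \begin{align}
        \lambda \va_j = \sum_{k \ge j} c_k \vb_k, \hspace{1cm} c_k = \langle \vb_k, \va_j \rangle. \label{eq:key}
    \end{align}
    For $k > j$, the product of Eq.~(\ref{eq:key}) with $\vb_k$ gives $\lambda c_k = \langle \vb_k, \vb_k \rangle c_k$.
    Since $\langle \vb_k, \vb_k \rangle < \langle \vb_j, \vb_j \rangle \le \lambda$, this forces $c_k = 0$.
    Thus $\lambda \va_j = c_j \vb_j$, and the product with $\va_j$ gives $\lambda^2 = c_j^2$.
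    Hence $\va_j = \pm \vb_j$, which proves~(i).

    \medskip
    Finally, if $\va_j = -\vb_j$, the sums $s_j$ of the two parameters are negatives of each other.
    Under (C4) both must then be zero, which proves~(ii).
\end{proof}

\end{document}
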